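# SEQUENTIAL DENSITY ESTIMATION TO A PRESCRIBED $L_1$ ACCURACY UNDER A BOUND ON THE NUMBER OF MODES

Claude

*Autonomous unpublished manuscript*

**1. Introduction:** Davies and Wegman (1973) proposed sampling in blocks of size $M$ until two successive density estimates differ by less than $\varepsilon$. For kernel estimates at a point, they gave conditions under which this rule is closed and is consistent as $\varepsilon\to0$. They left open how to choose $\varepsilon$ and $M$ so that the final estimate has a prescribed error. The difficulty is that two estimates may agree because they share a bias. We show that for estimators of Grenander's type, in the $L_1$ distance, agreement does imply accuracy.

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ on the real line. Write $F$ for the distribution function, $F_n$ for its empirical version, $P_f(I)=\int_I f$, and $\|\cdot\|$ for the $L_1$ norm.

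A *shape* $s$ is a division of the line by finitely many cut points into open intervals, called pieces. Each piece is labelled increasing or decreasing, the first being increasing and the last decreasing. A density has shape $s$ if it is weakly monotone on each piece as labelled. Let $\mathcal F_k$ be the class of densities having a shape with at most $k$ pieces. Thus $\mathcal F_2$ consists of the unimodal densities, and $\mathcal F_{2m}$ contains all densities with at most $m$ modes. We assume throughout that

$$f\in\mathcal F_k\quad\text{for a known }k\ge2. \tag{1.1}$$

The cut points are unknown. No continuity, boundedness or tail condition is imposed.

Let $\hat F_n^s$ be the least concave majorant of $F_n$ on each decreasing piece of $s$, and the greatest convex minorant on each increasing piece. Its right derivative $\hat f_n^s$ is the estimator of Grenander (1956), computed piece by piece. It is a density of shape $s$ provided no observation is a cut point. Following the treatment of an unknown mode by Birgé (1997), we use

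$$\hat f_n=\hat f_n^{\hat s},\qquad\text{where}\quad \|\hat F_n^{\hat s}-F_n\|_\infty\le\inf_s\|\hat F_n^s-F_n\|_\infty+\frac1n . \tag{1.2}$$

Here the shapes have at most $k$ pieces, and their cut points avoid the observations. By continuity, rational cut points suffice, so $\hat s$ may be chosen measurably.

We double the sample at each stage. Put $V_n=\|\hat f_{2n}-\hat f_n\|$ and define

$$N=N(\varepsilon,M)=\begin{cases}2n,\ \text{for the first } n\in\{M,2M,4M,\ldots\}\text{ with }V_n<\varepsilon,\\ \infty,\ \text{if there is none.}\end{cases} \tag{1.3}$$

The cost of this rule will be compared with that of a histogram designed with knowledge of $f$. Let $D_f(I)=\int_I|f-y_I|$, where $y_I=P_f(I)/|I|$ for a bounded interval and $y_I=0$ for an unbounded one. Set

$$R_n(f)=\inf_\pi\sum_{I\in\pi}\Big\{D_f(I)+\sqrt{P_f(I)/n}\Big\},\qquad \nu(f,\delta)=\min\{n:R_n(f)\le\delta\}, \tag{1.4}$$

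where $\pi$ runs over finite partitions of the line into intervals. This is essentially the functional of Birgé (1989). The number $\nu(f,\delta)$ is always finite. It is at most $\lceil m/\delta^2\rceil$ for a density with $m$ steps, and it is $O(\delta^{-3})$ for a bounded member of $\mathcal F_k$ with bounded support. Finally, let

$$B_n(f)=\Big\{g\in\mathcal F_k:\ \big|\sqrt{P_g(I)}-\sqrt{P_f(I)}\big|\le n^{-1/2}\ \text{for every interval }I\Big\}. \tag{1.5}$$

These are the densities which agree with $f$ on every interval to within the sampling error of $n$ observations.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Under (1.1) we prove the following.

i. For all $\varepsilon$ and $M$, the rule (1.3) is closed and
$$\{E\|\hat f_N-f\|^2\}^{1/2}\le43\,\varepsilon+Ck/\sqrt M .$$

ii. With $\varepsilon=\delta/50$ and $M$ a suitable multiple of $k^2\delta^{-2}\log(1/\alpha)$, where $\alpha\le1/4$, the error is at most $\delta$ with probability at least $1-\alpha$. Moreover $EN\le C\{\nu(f,c\delta)+M\}$.

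iii. At every $f$, this cost is locally minimax over the neighborhoods (1.5) among all sequential procedures with the same guarantee. The comparison holds for $\delta\le1/6$, up to factors in $\delta$ and in the sample size which depend only on $k$.

iv. With blocks of constant size, no choice of $\varepsilon$ gives such a guarantee for small $\delta$.

The sequential rules of Carroll (1976), Martinsek (1992) and Kundu and Martinsek (1997) are justified asymptotically, under smoothness conditions. When smoothness is unknown, the scope for guaranteed accuracy at the optimal cost is narrow; see Efromovich (1995) and Low (1997).

The closest work under shape restrictions concerns fixed samples. Birgé (1989, 1997) bounded the risk of the monotone and unimodal estimators in terms of (1.4), which depends on the unknown $f$. Hengartner and Stark (1995) constructed confidence envelopes under a bound on the number of modes. In Gaussian models, Cai, Low and Xia (2013) found pointwise intervals of optimal order at each function. In regression, Chatterjee, Guntuboyina and Sen (2015) obtained local minimax results and Bellec (2021) adaptive $L_2$ balls, both up to logarithmic factors. Our Theorems 2.6 and 4.4 also give a fixed-sample result: an $L_1$ confidence ball, valid on all of $\mathcal F_k$, whose radius has the locally minimax order at every $f$ for fixed $k$ and confidence level, with no logarithmic loss.

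Section 2 relates $V_n$ to the error; Theorem 2.2 is the main new step. Section 3 treats the stopping variable, section 4 gives the lower bounds, and section 5 contains some remarks.

**2. Structure of $V_n$:** In this section $s$ is a shape of the true density, with at most $k$ pieces. Arguments are given for decreasing pieces, and increasing pieces follow by reflection.

For a decreasing piece $(d,d')$, put $G(t)=F_n(\min(t,d'))$. For $\lambda>0$, let $U(\lambda)$ be the smallest maximizer of $G(t)-\lambda t$ on $[d,\infty)$. We use the inverse relation of Groeneboom (1985): for $x$ in the piece,

$$\hat f_n^s(x)>\lambda\iff x<U(\lambda). \tag{2.1}$$

We also need three facts.

(A) Adding a nondecreasing function to a function cannot move its smallest maximizer to the left.

(B) For one or more independent uniform points on an interval, the empirical minus the true distribution function has an almost surely unique maximizer, which is uniformly distributed (Birnbaum and Pyke, 1958).

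(C) If $Z$ is binomial $(n,q)$ with $q>1/n$, then $P[Z\ge nq]>1/4$ (Greenberg and Mohri, 2014).

The first lemma says that $U(\lambda)$ cannot concentrate at a point to the right of its target.

**Lemma 2.1:** Suppose $u\ge d$ and $f\le\lambda$ on the part of the piece to the right of $u$. Then for $u<a<b$,

$$P\big[U(\lambda)\notin[a,b]\big]\ \ge\ \frac14\cdot\frac{a-u}{b-u}.$$

**Proof:** Let $T$ be the smallest maximizer of $G(t)-\lambda t$ on $[u,b]$. If $U(\lambda)\in[a,b]$, then $T=U(\lambda)$. It therefore suffices to bound $P[T<a]$ from below. Since $G$ increases by at most one, $T\le b'=\min(b,u+1/\lambda)$.

Let $J=(u,u+1/\lambda)$, and let $h$ equal $f$ on the piece and zero elsewhere. Put $Y_i=X_i$ if $X_i$ lies both in $J$ and in the piece. Otherwise draw $Y_i$ independently from the density on $J$ proportional to $\lambda-h$. The $Y_i$ are then i.i.d. uniform on $J$. If $H$ is their empirical distribution function, $H-G$ is nondecreasing on $[u,b']$. By (A), $T$ is at most the smallest maximizer of $H(t)-\lambda t$ on $[u,b']$.

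Rescale $J$ to $(0,1)$, and put $p=\lambda(b'-u)$ and $\theta=(a-u)/(b-u)$. Let $T'$ be the smallest maximizer of $H(t)-t$ on $[0,p]$. Since $\theta p\le\lambda(a-u)$, it is enough to show that

$$P[T'<\theta p]\ge\theta/4. \tag{2.2}$$

Suppose $p\ge1/4$. By (B), the maximizer over $[0,1]$ lies below $\theta p$ with probability $\theta p$, and it then equals $T'$. This gives (2.2).

Suppose $p<1/4$, and condition on $nH(p)=m$, where $m\le np$. If $m=0$, then $T'=0$. If $m\ge1$, the maximizer of $H(t)-mt/(np)$ is uniform on $[0,p]$ by (B), and it is at least $T'$ by (A). Hence
$$P[T'<\theta p]\ge\theta\,P[nH(p)\le np].$$
The last probability is $1-p$ if $n=1$. For $n\ge2$ it exceeds $1/4$, by (C) applied to $n-nH(p)$. □

An unbiased estimator would satisfy the next inequality with constant one, by Jensen's inequality.

**Theorem 2.2:** If $f$ and $g$ are densities of the same shape $s$, and the observations are drawn from $f$, then for every $n$

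$$\|g-f\|\le21\,E\|g-\hat f_n^s\|. \tag{2.3}$$

**Proof:** On a decreasing piece, the sets $\{f>\lambda\}$ and $\{g>\lambda\}$ are initial segments. Call their right endpoints $u(\lambda)$ and $v(\lambda)$, using $d$ for an empty set. If $w=v-u>0$, Lemma 2.1 gives

$$E|U-v|\ge\int_0^wP[|U-v|>r]\,dr\ge\frac14\int_0^w\frac{w-r}{w+r}\,dr=\frac{2\log2-1}{4}\,w\ge\frac{2w}{21}.$$

Integrating over $\lambda$ and using (2.1),

$$\int_d^{d'}(g-f)^+=\int_0^\infty(v-u)^+d\lambda\le\frac{21}2E\int_0^\infty|U-v|\,d\lambda=\frac{21}2E\int_d^{d'}|\hat f_n^s-g| .$$

Sum over the pieces. Since $f$ and $g$ both have mass one, $\|g-f\|=2\int(g-f)^+$, and (2.3) follows. □

Inequality (4.1) of Davies and Wegman bounds the successive difference by the error. A stopping rule needs the opposite inequality.

**Theorem 2.3:** If $f$ has shape $s$, then for all $n,m\ge1$,

$$E\|\hat f_n^s-f\|\le42\,\lceil n/m\rceil\;E\|\hat f_{n+m}^s-\hat f_n^s\|. \tag{2.4}$$

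**Proof:** Let $e_i$ be the estimate of shape $s$ based on $X_{im+1},\ldots,X_{im+n}$. Let $e_i^*$ be the one based on $X_{im+1},\ldots,X_{im+n+m}$. By exchangeability, $(e_i,e_i^*)$ and $(e_{i+1},e_i^*)$ both have the law of $(\hat f_n^s,\hat f_{n+m}^s)$. With $l=\lceil n/m\rceil$, the triangle inequality gives
$$E\|e_0-e_l\|\le2l\,E\|\hat f^s_{n+m}-\hat f^s_n\|.$$
The estimates $e_0$ and $e_l$ are independent. Apply (2.3) conditionally on $e_0$, with $g=e_0$. □

We omit the subscript on $D_f$ and $P_f$ when no confusion can arise. One more elementary fact will be used.

(D) Inserting $j$ points into a partition at most doubles $\sum D(I)$ and increases $\sum\sqrt{P(I)}$ by at most $j$.

The first assertion holds because $D(I')\le2\int_{I'}|f-y_I|$ whenever $I'\subset I$. Part ii of the next lemma is, apart from constants, the bound of Birgé (1989). We include a proof for completeness.

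**Lemma 2.4:**

i. Replacing one observation changes $\hat f_n^s$ by at most $2/n$ in $L_1$. Also $\|\hat f^s_{n+m}-\hat f^s_n\|\le2m/(n+m)$.

ii. $E\|\hat f_n^s-f\|\le8R_n(f)+8k/\sqrt n$.

**Proof:** i). By (A) and (2.1), adding an observation increases $n\hat f_n^s$ pointwise, and it increases the integral by one. Both statements follow.

ii). Take a partition which refines the pieces. On a decreasing piece, let $\tilde F$ be obtained by taking the least concave majorant of $F_n$ on each cell separately, and let $\tilde f$ be its derivative. Then $F_n\le\tilde F\le\hat F_n^s$.

On a maximal interval where $\hat f_n^s$ is a positive constant, the set $\{\hat f_n^s>f\}$ is a final segment, say from $x$ to $z$. Since $\hat F_n^s(z)=F_n(z)=\tilde F(z)$, we have $\int_x^z\hat f_n^s\le\int_x^z\tilde f$. Hence $\int(\hat f_n^s-f)^+\le\int(\tilde f-f)^+$ over the piece.

For a cell $I$ with left endpoint $a$, put $Z_I=\sup_{t\in I}|(F_n-F)(t)-(F_n-F)(a)|$. Then

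$$\int_I(\tilde f-y_I)^+=\sup_{t\in I}\{F_n(t)-F_n(a)-y_I(t-a)\}\le\int_I(f-y_I)^++Z_I .$$

Adding $\int_I(y_I-f)^+$ gives $\int_I(\tilde f-f)^+\le D(I)+Z_I$. Symmetrization, followed by Doob's $L_2$ inequality for the resulting random walk, gives $EZ_I\le4\sqrt{P(I)/n}$. Thus
$$E\|\hat f_n^s-f\|\le2\sum_I\big\{D(I)+4\sqrt{P(I)/n}\big\}.$$
For an arbitrary partition, insert the cut points of $s$ and use (D). □

We now pass to the estimated shape, extending the argument of Birgé (1997) for $k=2$. Put $K_n=\|F_n-F\|_\infty$. By Massart (1990),

$$P\big[K_n>\sqrt{x/(2n)}\,\big]\le2e^{-x},\qquad x>0. \tag{2.5}$$

**Lemma 2.5:** With probability one, $A_n=\|\hat f_n-\hat f_n^s\|$ satisfies $A_n\le48kK_n$.

**Proof:** On a decreasing piece, $F+K_n$ is a concave majorant of $F_n$ (Marshall, 1970). Hence $\|\hat F_n^s-F_n\|_\infty\le2K_n$. By (1.2), and since $K_n\ge1/(2n)$,

$$\|\hat F_n^{\hat s}-\hat F_n^s\|_\infty\le4K_n+1/n\le6K_n. \tag{2.6}$$

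The cut points of $s$ and $\hat s$ divide the line into fewer than $2k$ intervals. We claim that on each of them the difference of the two estimates changes sign at most once. This is clear if the labels differ, for the difference is then monotone. Otherwise we may suppose that the estimates $h,h'$ come from decreasing pieces $(a,b),(a',b')$. Their inverses $U,U'$ are the smallest maximizers of $F_n(t)-\lambda t$ on the closures of these pieces. Up to interchanging the two, there are two cases.

Suppose $a\le a'$ and $b\le b'$. If $U'<U$, both points would lie in both closed intervals, and $U$ would not be the smallest maximizer. So $U\le U'$, and $h\le h'$ on the intersection.

Suppose $(a,b)\subset(a',b')$, and that points $x<y$ of $(a,b)$ satisfy $h(x)<h'(x)$ and $h(y)>h'(y)$. Choose $\lambda$ strictly between $h'(y)$ and $h(y)$. Then $h'(x)>\lambda$, so $U'\in(x,y]$. Therefore $U=U'\le y$, which contradicts $h(y)>\lambda$. This proves the claim.

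The line thus splits into at most $4k$ intervals on which the difference has one sign. By (2.6), each contributes at most $12K_n$ to $A_n$. □

**Theorem 2.6:** Let $C_0=2600$. For every $f\in\mathcal F_k$, $n\ge1$ and $x>0$,

$$P\Big[\|\hat f_{2n}-f\|>43V_n+C_0k\sqrt{x/n}\,\Big]\le5e^{-x} \tag{2.7}$$

and

$$P\Big[V_n>16R_n(f)+100k\sqrt{x/n}\,\Big]\le6e^{-x}. \tag{2.8}$$

**Proof:** We use the inequality of McDiarmid (1989). If $Y$ is a function of independent variables, and changing the $i$th changes $Y$ by at most $c_i$, then $P[Y-EY>t]\le\exp(-2t^2/\sum c_i^2)$.

Let $Y=\|\hat f_n^s-f\|-42\|\hat f_{2n}^s-\hat f_n^s\|$. By Theorem 2.3, $EY\le0$. By Lemma 2.4 i, we may take $c_i=128/n$ for $i\le n$ and $c_i=42/n$ for $n<i\le2n$. Hence $P[Y>96\sqrt{x/n}]\le e^{-x}$. The triangle inequality gives

$$\|\hat f_{2n}-f\|\le V_n+A_n+\|\hat f_n^s-f\|\le43V_n+43A_n+42A_{2n}+Y .$$

By (2.5) and Lemma 2.5, $A_n\le34k\sqrt{x/n}$ and $A_{2n}\le24k\sqrt{x/n}$ outside an event of probability at most $4e^{-x}$. This proves (2.7).

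For (2.8) we may assume $x\ge1$. McDiarmid's inequality shows that $\|\hat f_n^s-f\|$ exceeds its mean by more than $\sqrt{2x/n}$ with probability at most $e^{-x}$. Together with Lemma 2.4 ii and the bound on $A_n$, this gives
$$P\big[\|\hat f_n-f\|>8R_n(f)+50k\sqrt{x/n}\,\big]\le3e^{-x}.$$
Apply this at $n$ and at $2n$, noting that $R_{2n}\le R_n$. □

Inequality (2.7) defines a confidence ball valid on all of $\mathcal F_k$, and (2.8) bounds its radius.

**3. The Stopping Variable $N(\varepsilon,M)$:** We first bound the size of $N$, and then the error at stopping.

**Theorem 3.1:** Let $f\in\mathcal F_k$, $\varepsilon>0$ and $M\ge1$. If $n\in\{M,2M,4M,\ldots\}$ and $n\ge\nu(f,\varepsilon/32)$, then

$$P[N>2n]\le6\exp\{-n\varepsilon^2/(300k)^2\}. \tag{3.1}$$

Consequently $N$ is closed, has finite moments of every order, and satisfies

$$EN\le C\{M+\nu(f,\varepsilon/32)+k^2/\varepsilon^2\}. \tag{3.2}$$

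**Proof:** The event $[N>2n]$ implies $V_n\ge\varepsilon$. So (3.1) follows from (2.8) with $x=n\varepsilon^2/(300k)^2$. Let $n_0$ be the first member of $\{M,2M,4M,\ldots\}$ which is at least $\nu(f,\varepsilon/32)$ and at least $(300k/\varepsilon)^2$. Then for $r>0$,

$$EN^r\le(2n_0)^r+6\sum_{j\ge0}(2^{j+2}n_0)^r\exp(-2^j)<\infty .$$

The case $r=1$ gives (3.2). □

**Theorem 3.2:** For every $f\in\mathcal F_k$, $\varepsilon>0$, $M\ge1$ and $x>0$,

$$P\Big[\|\hat f_N-f\|>43\varepsilon+C_0k\sqrt{x/M}\,\Big]\le10e^{-x}, \tag{3.3}$$

and

$$\{E\|\hat f_N-f\|^2\}^{1/2}\le43\varepsilon+C_0k\sqrt{(1+\log10)/M}. \tag{3.4}$$

**Proof:** In (3.3) we may assume $x\ge\log2$. For each $j\ge0$, apply (2.7) with $n=2^jM$ and with $2^jx$ in place of $x$. The exceptional probabilities sum to at most $10e^{-x}$. Outside the exceptional events,
$$\|\hat f_{2n}-f\|\le43V_n+C_0k\sqrt{x/M}$$
at every stage, and $V_n<\varepsilon$ at the last stage. This proves (3.3).

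A nonnegative variable with tail at most $10e^{-x}$ has mean at most $1+\log10$. Minkowski's inequality now gives (3.4). □

By a *procedure* we mean a stopping time $N'$, possibly randomized, together with an estimate $f'$ based on the stopped sample. Call it *$(\delta,\alpha)$-accurate* on a class if, whenever the true density $g$ lies in the class,
$$P[N'<\infty,\ \|f'-g\|\le\delta]\ge1-\alpha .$$

**Corollary 3.3:** Given $\delta>0$ and $0<\alpha\le1/4$, choose

$$\varepsilon=\frac{\delta}{50},\qquad M=\Big\lceil\Big(\frac{C_0k}{7\varepsilon}\Big)^2\log\frac{10}\alpha\Big\rceil . \tag{3.5}$$

Then $(N,\hat f_N)$ is $(\delta,\alpha)$-accurate on $\mathcal F_k$. For every $f\in\mathcal F_k$ it also satisfies $E\|\hat f_N-f\|^2\le\delta^2$ and $EN\le C\{\nu(f,c\delta)+M\}$.

**Proof:** Take $x=\log(10/\alpha)$ in (3.3). Since this exceeds $1+\log10$, the second statement follows from (3.4). The third follows from (3.2). □

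**4. Lower Bounds for the Sample Size:** Write $\tau=n^{-1/2}$ and $\mu_\tau(I)=\min\{P(I),\tau\sqrt{P(I)}\}$. From (1.4), $\tau\le R_n(f)\le2R_{4n}(f)$.

**Lemma 4.1:** For every partition $\pi$ there is a partition $\pi'$ with

$$\sum_{I\in\pi'}\big\{D(I)+\tau\sqrt{P(I)}+\tau^2\big\}\le18\sum_{I\in\pi}\{D(I)+\mu_\tau(I)\}.$$

**Proof:** Call a cell light if $P(I)<\tau^2$, and heavy otherwise. Merge adjacent pairs of light cells for as long as possible, and call the result $\pi'$. Every cell satisfies $D+\mu_\tau\le3P$, and a light cell has $\mu_\tau=P$. So the sum of $D+\mu_\tau$ is at most tripled.

A heavy cell has $\tau\sqrt P+\tau^2\le2\mu_\tau$. Each light cell of $\pi'$ has a heavy neighbor $I'$, and satisfies $\tau\sqrt P+\tau^2\le2\tau^2\le2\mu_\tau(I')$. Since a cell has at most two neighbors, the result follows. □

The next lemma shows that $B_n(f)$ contains no density which is much harder than $f$.

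**Lemma 4.2:** If $g\in B_n(f)$, then $R_n(g)\le CkR_n(f)$.

**Proof:** By Lemma 4.1 and (D), there is a partition which refines the pieces of $g$ and satisfies
$$\sum_I\big\{D_f(I)+\tau\sqrt{P_f(I)}+\tau^2\big\}\le38R_n(f)+2k\tau .$$
For an interval $J\subset I$, (1.5) gives $|P_g(J)-P_f(J)|\le2\tau\sqrt{P_f(I)}+\tau^2$.

If $I$ is bounded, monotonicity of $g$ gives $D_g(I)=2\,\big|P_g(J)-P_g(I)|J|/|I|\big|$ for some initial segment $J$. The same expression with $f$ in place of $g$ is at most $D_f(I)$. Hence
$$D_g(I)\le D_f(I)+8\tau\sqrt{P_f(I)}+4\tau^2.$$
This holds also for unbounded $I$, where $D=P$. Finally $\tau\sqrt{P_g(I)}\le\tau\sqrt{P_f(I)}+\tau^2$. Sum over the cells and use $\tau\le R_n(f)$. □

For the lower bound we need many separate perturbations of an arbitrary $f$, each preserving mass and shape. By a *cube* we mean a family of densities $g_\sigma$, indexed by $\sigma=(\sigma_I)$ with $\sigma_I\in\{0,1\}$, where $I$ runs over finitely many disjoint intervals. We require that $g_\sigma$ depend on $I$ only through $\sigma_I$, and that it not depend on $\sigma$ elsewhere. We also require that changing one coordinate move $\sqrt{g_\sigma}$ by at most $\tau/8$ in $L_2$. Let $\Delta_I$ be the $L_1$ distance between the two versions on $I$, and call $\Delta=\sum\Delta_I$ the *size* of the cube.

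**Lemma 4.3:** For every $f\in\mathcal F_k$ and $n\ge1$, the set $B_n(f)$ contains a cube of size at least $cR_n(f)/\sqrt k$.

**Proof:** We construct two cubes and take the larger.

*The first cube.* Split each piece into two intervals of equal mass. Let $w=1$ on the one toward which $f$ rises according to the label, and $w=-1$ on the other. For $0<\rho<1$,

$$f_\rho=(1+\rho w)f \tag{4.1}$$

is a density of the same shape. It satisfies $\|f_\rho-f\|=\rho$ and $\|\sqrt{f_\rho}-\sqrt f\|_2\le\rho$. So $\{f,f_{\tau/8}\}$ is a cube in $B_n(f)$ of size $\tau/8$.

*A partition for the second cube.* Put $t=\tau/2$. Inside each piece choose a compact interval, in such a way that the total mass outside these intervals is at most $t^2$. Partition each of them into cells so as to maximize the penalized entropy

$$\sum_I\{Q(I)-t^2\},\qquad Q(I)=P(I)\log y_I, \tag{4.2}$$

with $0\log0=0$. The maximum is attained. Indeed, $f$ is bounded on the compact interval, so $\sum Q(I)$ is bounded above, only boundedly many cells need be considered, and $Q$ is continuous in the endpoints.

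Let $\kappa(p,q)=p\log(p/q)-p+q$, so that

$$(\sqrt p-\sqrt q)^2\le\kappa(p,q)\le(p-q)^2/q .$$

For adjacent intervals $J,J'$ of positive total mass, direct calculation gives

$$Q(J)+Q(J')-Q(J\cup J')=\min_{z>0}\big\{\kappa(P(J),z|J|)+\kappa(P(J'),z|J'|)\big\}, \tag{4.3}$$

with the minimum at $z=y_{J\cup J'}$.

Splitting a cell $I$ cannot increase (4.2). Hence, by (4.3),

$$\big|\sqrt{P(J)}-\sqrt{y_I|J|}\big|\le t \tag{4.4}$$

for every initial or final segment $J$ of $I$. By monotonicity, the mass of any subinterval lies between those of the initial and final segments of the same length. So (4.4) holds for all subintervals of $I$. Also $D(I)=2\big|P(J)-y_I|J|\big|$ for some initial segment $J$. This is at most $4t\sqrt{P(I)}$ and at most $2P(I)$, so

$$D(I)\le4\mu_t(I). \tag{4.5}$$

Merging adjacent cells $I,I'$ cannot increase (4.2) either. If $P(I)>0$, put $\rho_I=\min\{1,t/\sqrt{P(I)}\}$. We claim that

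$$|y_I-y_{I'}|\ge\rho_Iy_I/2. \tag{4.6}$$

This is clear if $y_{I'}<y_I/2$. Otherwise take $z=y_{I'}$ in (4.3), which gives
$$t^2\le\frac{|I|(y_I-y_{I'})^2}{y_{I'}}\le\frac{2P(I)(y_I-y_{I'})^2}{y_I^2},$$
and (4.6) follows.

*The second cube.* Replace $f$ by $y_I$ on every cell, and leave it unchanged elsewhere. Call a cell inner if it has positive mass and is neither first nor last in its compact interval. On an inner cell with $\sigma_I=1$, replace $y_I$ by $y_I(1\pm\rho_I/4)$ on the two halves of $I$, in the order given by the label.

By (4.6), each of two adjacent levels moves by at most half the gap between them. So the resulting function $g_\sigma$ has the shape of $f$, and it gives each cell the same mass as $f$. Changing $\sigma_I$ moves $\sqrt{g_\sigma}$ by at most $\rho_I\sqrt{P(I)}/4\le\tau/8$ in $L_2$. Thus the $g_\sigma$ form a cube, with $\Delta_I=\mu_t(I)/4$.

Any interval consists of a set to which $f$ and $g_\sigma$ give equal mass, together with at most two subintervals of cells. On each of the latter, the square roots of the two masses differ by at most $t+t/4$, by (4.4). The Euclidean triangle inequality bounds the difference for the whole interval by $5\sqrt2\,t/4<\tau$. Hence $g_\sigma\in B_n(f)$.

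Finally, the first and last cells number at most $2k$, so they contribute at most $t\sqrt{2k}$ to $\sum\mu_t(I)$. Apply Lemma 4.1, with $4n$ in place of $n$, to the cells together with the intervals left outside. Using (4.5),

$$R_n(f)\le2R_{4n}(f)\le36\big\{20\Delta+5t\sqrt{2k}+3t^2\big\}\le C\sqrt k\,\max(\Delta,\tau/8).\qquad\square$$

**Theorem 4.4:** There is an absolute constant $C_1$ with the following property. Let $f\in\mathcal F_k$ and $R_n(f)\ge C_1\sqrt k\,\delta$. If a procedure is $(\delta,1/4)$-accurate on $B_n(f)$, then $P[N'>n]\ge1/8$ under some $g\in B_n(f)$.

**Proof:** We use the method of Assouad (1983). By Lemma 4.3, $C_1$ can be chosen so that $B_n(f)$ contains a cube with $\Delta\ge32\delta$. Draw $\sigma$ uniformly and sample from $g_\sigma$.

If $N'\le n$, let $\hat\sigma_I$ indicate the version on $I$ which is nearer to $f'$ in $L_1(I)$. Otherwise let $\hat\sigma_I=0$. Put $W=\sum\Delta_I1[\hat\sigma_I\ne\sigma_I]$. Then $W\le\Delta$ always, and $W\le2\|f'-g_\sigma\|$ on $[N'\le n]$. Hence

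$$EW\le2\delta+\Delta\{1/4+P[N'>n]\}.$$

On the other hand, $\hat\sigma$ uses only the first $n$ observations. If $\sigma,\sigma'$ differ in one coordinate, the total variation distance between the laws of these observations is at most $\sqrt n\,\|\sqrt{g_\sigma}-\sqrt{g_{\sigma'}}\|_2\le1/8$. So each $\hat\sigma_I$ is wrong with probability at least $7/16$, and $EW\ge7\Delta/16$. Comparing the two bounds gives $P[N'>n]\ge1/8$ on average over $\sigma$. □

We can now compare the rule (1.3) with all other procedures.

**Theorem 4.5:** Let $0<\delta\le1/6$ and $0<\alpha\le1/4$, and choose $\varepsilon$ and $M$ by (3.5). For every $f\in\mathcal F_k$ and $n\ge1$:

i. If $R_n(f)\le c\delta/k$, then
$$\sup_{g\in B_n(f)}E_gN\le C\{n+k^2\delta^{-2}\log(1/\alpha)\}.$$

ii. If $R_n(f)\ge C_1\sqrt k\,\delta$, then every procedure which is $(\delta,\alpha)$-accurate on $\mathcal F_k$ satisfies
$$\sup_{g\in B_n(f)}E_gN'\ge c\{n+\delta^{-2}\log(1/\alpha)\}.$$

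**Proof:** i). For small enough $c$, Lemma 4.2 gives $\nu(g,\varepsilon/32)\le n$ for all $g\in B_n(f)$. Apply (3.2).

ii). By Theorem 4.4, the supremum is at least $n/8$. Now take $g=f_{3\delta}$ from (4.1). The event $[N'<\infty,\ \|f'-f\|\le\delta]$ has probability at least $1-\alpha$ under $f$ and at most $\alpha$ under $g$. The lower bound of Wald (1947) for sequential tests states that, in this situation,

$$E_fN'\int f\log(f/g)\ \ge\ (1-2\alpha)\log\frac{1-\alpha}{\alpha}.$$

The right side is at least $\frac13\log(1/\alpha)$, and the integral equals $-\frac12\log(1-9\delta^2)\le9\delta^2$. So $E_fN'\ge\log(1/\alpha)/(27\delta^2)$. Since $f\in B_n(f)$, the result follows. □

The last theorem shows that geometric growth of the sample is necessary. It covers blocks of any constant size.

**Theorem 4.6:** There is an absolute constant $\delta_0>0$ with the following property. Let $n_1<n_2<\cdots$ be fixed sample sizes with $\liminf n_{j+1}/n_j=1$, and let $\varepsilon>0$. Stop at the first $n_{j+1}$ with $\|\hat f_{n_{j+1}}-\hat f_{n_j}\|<\varepsilon$, and report any estimate. Then the procedure is not $(\delta_0,1/4)$-accurate on $\mathcal F_2$.

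**Proof:** By Lemmas 2.4 and 2.5, the difference at stage $j$ is at most
$$2(1-n_j/n_{j+1})+48k(K_{n_j}+K_{n_{j+1}}).$$
By (2.5), there is therefore an $n$ such that $P[N'>n]<1/8$ under every density in $\mathcal F_2$.

Let $f(x)=1/(3nx)$ on $(1,e^{3n})$, and zero elsewhere. Suppose an interval $I$ meets the support in $(a,b)$. If $b\le8a$, then $P(I)\le1/n$, so $\sqrt{P(I)/n}\ge P(I)$. If $b>8a$, the right half of $(a,b)$ has mass at most $P(I)/3$. Since $D(I)$ is at least the difference between the masses of the two halves, $D(I)\ge P(I)/3$.

Thus $R_n(f)\ge1/3$. Theorem 4.4, applied to the class $\mathcal F_2$, gives the result with $\delta_0=1/(3\sqrt2\,C_1)$. □

The same argument shows that no fixed sample size suffices on $\mathcal F_2$, a fact which goes back to Devroye (1983).

**5. Concluding Remarks:** Under (1.1), the two constants of the rule have separate roles. The tolerance $\varepsilon$ is a fixed fraction of the desired error, and the first block $M$ pays for the confidence level. Neither depends on $f$, and there is no bandwidth to choose.

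The guarantee is stable when (1.1) holds only approximately. Suppose $f$ is any density within $L_1$ distance $\eta$ of some $f_0\in\mathcal F_k$ of shape $s$. Samples from $f$ and $f_0$ can be coupled so that each observation differs with probability at most $\eta/2$. Lemma 2.4 i then gives $EY\le86\eta$ in the proof of Theorem 2.6, and Lemma 2.5 holds with $K_n+\eta$ in place of $K_n$. So (3.3) remains true on $[N<\infty]$ if $Ck\eta$ is added to the error bound.

Our results concern the estimator (1.2) and the $L_1$ error, whereas Davies and Wegman considered kernel estimates at a point. A pointwise guarantee is not possible on all of $\mathcal F_2$, since a spike of arbitrarily small mass at the mode can change the density there by any amount.

The constants above are too conservative for routine use, and we have not sought the best dependence on $k$. The two halves of Theorem 4.5 refer to accuracies which differ by a factor depending on $k$. They give sample sizes of the same order whenever $\nu(f,\delta)/\nu(f,2\delta)$ is bounded. The best constant in (2.3) remains to be found.
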